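# On the worst-case optimality of the frequency-based formulation for diverse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Diversity Optimization Problem asks for $p$ near-optimal solutions of a mixed-integer program with maximum total Hamming distance over a set of core binary variables. Malaguti, Monaci and Paronuzzi proved that the linear relaxation of their frequency-based formulation dominates that of the pairwise formulation. We compare the frequency-based formulation with every linear or semidefinite formulation whose constraints do not depend on which of the $n$ binary variables are declared core. When the near-optimal solutions have an ideal linear description, its integrality gap is at most $p/(p-1)$. We show that no small formulation has a better guarantee. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all $p\ge2$ and $n\ge(p\log_2p)/\gamma$, some problem with an ideal description of size $O(n)$ forces a gap of at least $p/(p-1+\varepsilon)$ on every such formulation of size at most $2^{\gamma n/p}$. No complexity assumption is used, and for fixed $p$ the exponent is optimal up to a constant factor. For fixed $p$, we also determine the corresponding threshold for every nonnegative concave function of the frequencies.

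**Keywords:** Diversity of solutions; Integer Programming; Extended formulations; Integrality gap

## 1 Introduction

A decision maker who receives several good and structurally different solutions can take into account criteria that the model leaves out. Computing such a pool exactly requires strong dual bounds, and these depend on how diversity is modelled.

Malaguti, Monaci and Paronuzzi [16] compare two compact models. The *pairwise* formulation has a distance variable for each binary variable and each pair of solutions. The *frequency-based* formulation records how many solutions set each binary variable to one. Their Proposition 3.3 states that the second linear relaxation is never weaker than the first. This leaves open whether a third model, possibly tailored to the problem and strengthened by cuts or semidefinite constraints, could have a better guarantee. We show that, for a fixed number of solutions and in the setting defined below, such a model must have exponential size.

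### 1.1 Problem definition and main result

The *underlying* problem is a mixed-integer linear program $\min\{c'x+d'y:(x,y)\in\mathcal X\}$ with $x\in\{0,1\}^n$ and optimal value $z^*$. Given $\alpha\ge0$, let $\mathcal X_q$ be the set of feasible solutions of cost at most $(1+\alpha)z^*$, which we assume nonempty. Let $\mathcal P$ be its linear relaxation, including the cost bound and $0\le x\le1$.

We call $\mathcal P$ *ideal* if it has the same projection on the $x$ variables as $\operatorname{conv}\mathcal X_q$. This holds, for instance, if $\alpha=0$ and the underlying formulation is integral.

Let $p\ge2$. A *pool* $\xi=(x^1,\dots,x^p)$ lists the $x$-parts of $p$ members of $\mathcal X_q$, with repetitions allowed. For a *core set* $S\subseteq[n]=\{1,\dots,n\}$, the total pairwise Hamming distance over $S$ is

$$D_S(\xi)=\sum_{i\in S}f\Big(\sum_{k=1}^px_i^k\Big),\qquad f(t)=t(p-t).\tag{1}$$

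The Diversity Optimization Problem (DOP) maximizes (1), and $z^D(S)$ denotes its optimal value.

Let $\hat f$ be the piecewise linear interpolation of $f$ at $0,\dots,p$. Eliminating the auxiliary variables as in [16, Section 3.4], the pairwise and frequency-based bounds are

$$z^H_{LP}(S)=\max\sum_{i\in S}\sum_{k<l}\min\{x_i^k+x_i^l,\,2-x_i^k-x_i^l\},\qquad z^F_{LP}(S)=\max\sum_{i\in S}\hat f\Big(\sum_kx_i^k\Big),\tag{2}$$

where both maxima are over $(x^1,y^1),\dots,(x^p,y^p)\in\mathcal P$.

To describe all competitors we use the standard notion of an extended formulation (see, e.g., [15]). A *formulation $R$ of size $r$* consists of:

- an affine space $\mathcal L$ of symmetric $r\times r$ matrices;
- a positive semidefinite matrix $Z_\xi\in\mathcal L$ for every pool $\xi$;
- an affine function $\ell_S$ for every core set $S$, with $\ell_S(Z_\xi)=D_S(\xi)$ for all $\xi$.

Its bound is $z^R(S)=\sup\{\ell_S(Z):Z\in\mathcal L,\ Z\succeq0\}$. A linear program with $r$ inequalities and finite optimal values is the special case in which $Z$ is the diagonal matrix of slacks.

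The constraints may depend arbitrarily on the underlying problem, on $\alpha$ and on $p$. The core set, however, enters only through the objective. All models in [16] can be written in this way. Some requirement of this kind is necessary, since otherwise the single inequality "objective $\le z^D(S)$" would be an exact model.

**Theorem 1.1.**

*(i) If $\mathcal P$ is ideal, then $z^D(S)\ge(1-\frac1p)\,z^F_{LP}(S)$ for every core set $S$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all integers $p\ge2$ and $n\ge(p\log_2p)/\gamma$, there are an underlying problem and a family of core sets with the following properties. The problem has $n$ variables $x_i$, and $O(n)$ variables and constraints in total. Its relaxation $\mathcal P$ is ideal for every $\alpha\ge0$. Every formulation $R$ of size at most $2^{\gamma n/p}$ satisfies*

$$z^F_{LP}(S)\le z^R(S)+2^{-\gamma n/p}\qquad\text{and}\qquad 0<z^D(S)\le\Big(1-\frac{1-\varepsilon}{p}\Big)z^R(S)\tag{3}$$

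*for all but a fraction at most $2^{-\gamma n/p}$ of the sets $S$ in the family.*

Up to an exponentially small error, the first inequality in (3) is the dominance relation of [16] on these instances, with an arbitrary formulation in place of the pairwise one. The second shows that the guarantee in (i) cannot be improved at this size.

An exact linear formulation of size at most $(p+1)^n$ always exists: take convex combinations of the attainable frequency vectors. Hence, for fixed $p$, the exponent in (ii) has the right order. The lower bound remains superpolynomial whenever $p=o(n/\log n)$.

## 2 Related literature

A first line of research concerns approximation algorithms for diverse solutions; see Engelhardt and Büsing [6] for a survey. For explicitly given points, Cevallos et al. [5] study a convex relaxation and give an example on which it loses a factor $1-1/p$. For implicitly given solutions with repetitions allowed, Hanaka et al. [12, Section 5] obtain the approximation factor $(1-\varepsilon)(1-1/p)$. The constant in Theorem 1.1(i) is therefore not new, and we include its short proof for completeness. Gálvez et al. [9] give bicriteria approximation schemes, and hardness results assuming $\mathrm P\ne\mathrm{NP}$, for some NP-hard underlying problems.

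A second line concerns the size of extended formulations. Lee et al. [15] transferred sum-of-squares lower bounds to arbitrary semidefinite formulations of constraint satisfaction problems, and Kothari et al. [14] obtained weakly exponential bounds for linear ones. Exponential bounds for semidefinite formulations were proved in 2026 for the matching polytope [17] and, by Kothari and Lin [13], for constraint satisfaction problems; see also [7]. The transfer argument of Section 4.3 belongs to this line of work. We claim no novelty for it, and we prove in full the version that we need.

Our instances also use earlier ideas. Section 4.1 follows Grigoriev [11] and Schoenebeck [18], with codes over a large field as in Bhaskara et al. [3]. Turning agreement among several labelings into prescribed frequencies adapts the partition systems of Feige [8]. Barman et al. [1] extended that approach to concave coverage, and the ratio in Section 5 is the binomial counterpart of their Poisson concavity ratio.

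### 2.1 Problem positioning

The size bounds above concern problems whose own solution sets have no small description. In Theorem 1.1 the underlying problem has an ideal description of linear size, and the pricing problem of [16] is solvable by inspection. The whole lower bound is thus caused by the diversity objective. Moreover, the gap to be established is only of order $1/p$, and we need its exact leading constant uniformly in $p$.

**Contributions** First, we observe that the frequency-based relaxation dominates, on every instance, all linearizations that ignore the underlying problem, and we compute by how much the pairwise one can be weaker. Second, as our main contribution, we prove Theorem 1.1(ii), which covers formulations that do exploit the underlying problem. To our knowledge, it is the first lower bound on the size of formulations for DOP. Finally, for fixed $p$, we extend the threshold to all nonnegative concave frequency functions.

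## 3 Compact formulations

### 3.1 Relationship between Linear Relaxations

Consider a model that takes $p$ copies of $\mathcal P$ and adds auxiliary variables, with convex constraints valid for all binary vectors $x^1,\dots,x^p$. Maximizing over the auxiliary variables leaves a concave objective $\Psi$. The next proposition applies to every such model, and Proposition 3.3 of [16] is the case where $\Psi$ is the first objective in (2).

**Proposition 3.1.** *Let $\Psi$ be concave on $[0,1]^{np}$ and at least $D_S$ at all binary points. Then $\Psi(x^1,\dots,x^p)\ge\sum_{i\in S}\hat f(\sum_kx_i^k)$ on $[0,1]^{np}$.*

*Proof.* For each $i$ let $s_i=\sum_kx_i^k$. The polytope $\{a\in[0,1]^p:\lfloor s_i\rfloor\le\sum_ka_k\le\lceil s_i\rceil\}$ has binary vertices, so $(x_i^1,\dots,x_i^p)$ is the mean of a random vertex. Choose such a vertex for every $i$, obtaining a random binary point $X$. Since $\hat f$ is affine on $[\lfloor s_i\rfloor,\lceil s_i\rceil]$, Jensen's inequality gives

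$$\Psi(x^1,\dots,x^p)\ge\mathbb E\,\Psi(X)\ge\mathbb E\,D_S(X)=\sum_{i\in S}\hat f(s_i).\qquad\square$$

### 3.2 Integrality Gaps

Both objectives in (2) are concave and symmetric in the $p$ copies. Replacing every copy by their average therefore gives

$$z^H_{LP}(S)=\max_{(x,y)\in\mathcal P}p(p-1)\sum_{i\in S}\min\{x_i,1-x_i\},\qquad z^F_{LP}(S)=\max_{(x,y)\in\mathcal P}\sum_{i\in S}\hat f(px_i).\tag{4}$$

**Proposition 3.2.** *Every instance satisfies $z^H_{LP}\le\big(\binom p2/\lfloor p^2/4\rfloor\big)z^F_{LP}$. If $\mathcal P$ is ideal, then*

$$z^F_{LP}\le\frac p{p-1}\,z^D\qquad\text{and}\qquad z^H_{LP}\le2z^D.$$

*Both bounds on $z^H_{LP}$ are best possible for every $p\ge2$.*

*Proof.* The concave function $a\mapsto\hat f(pa)$ vanishes at $0$ and $1$ and equals $\lfloor p^2/4\rfloor$ at $1/2$. Hence it is at least $2\lfloor p^2/4\rfloor\min\{a,1-a\}$, and (4) gives the first claim.

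If $\mathcal P$ is ideal and $(x,y)\in\mathcal P$, then $x$ is the mean $x$-part of a random member of $\mathcal X_q$. Taking $p$ independent samples shows that $z^D\ge p(p-1)\sum_{i\in S}x_i(1-x_i)$. The two displayed bounds follow from $\hat f(pa)\le p^2a(1-a)$ and $\min\{a,1-a\}\le2a(1-a)$.

For tightness, index the variables by the $M$-subsets of $[2M]$, and let all of them be core. Take $2M$ solutions of equal cost, where solution $j$ sets to one the subsets containing $j$, and let $\mathcal P$ be their convex hull. Their average is $(\frac12,\dots,\frac12)$, so $z^H_{LP}=n\binom p2$ and $z^F_{LP}=n\lfloor p^2/4\rfloor$. Distinct solutions are at distance $nM/(2M-1)$. Thus $z^H_{LP}\ge(2-1/M)z^D$, and $M$ is arbitrary. □

This proves Theorem 1.1(i). The linear relaxation of the exponential-size model of [16] is the second problem in (4) over $\operatorname{conv}\mathcal X_q$, so its gap is at most $p/(p-1)$ on every instance.

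For the compact model, the assumption on $\mathcal P$ cannot be dropped. The problem $\min\{1+x:x\in\{0,1\}\}$ with $\alpha=1/2$ has $z^D=0<z^F_{LP}$.

## 4 Formulations of subexponential size

We first construct several classes of labels that rarely agree, although low-degree reasoning cannot exclude that they always agree. We then define an underlying problem in which reaching the frequency bound requires agreement. Finally, we pass from low degree to arbitrary small formulations.

Throughout, $\|\cdot\|$ is the Frobenius norm, and $\chi_I(u)=\prod_{i\in I}u_i$ for $u\in\{\pm1\}^m$ and $I\subseteq[m]$.

### 4.1 A System of Labels

Fix an integer $\kappa\ge10$, and let $\mathbb F$ be the field with $Q=16^\kappa$ elements. Take a set $E$ of $QN$ elements. For each *class* $a\in[\kappa]$, partition $E$ into $N$ *blocks* of size $Q$; blocks of different classes are regarded as distinct. Let $v(e,a)$ be the block of class $a$ containing $e$. Number the elements of each block by the elements of $\mathbb F$, and let $\zeta_{e,a}$ be the number of $e$ in $v(e,a)$.

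A *label* of a block $v$ is a polynomial $P_v$ over $\mathbb F$ of degree less than $4\kappa$. Writing its coefficients in a basis of $\mathbb F$ over $\mathbb F_2$, we encode it by $b=16\kappa^2$ signs. All labels together form a vector $u\in\{\pm1\}^m$ with $m=\kappa bN$, in which block $v$ occupies the positions $I_v$.

Given shifts $\beta_{e,a}\in\mathbb F$, the *symbol* of class $a$ at $e$ is

$$\sigma_{e,a}(u)=P_{v(e,a)}(\zeta_{e,a})+\beta_{e,a}.$$

**Proposition 4.1.** *There is $\delta=\delta(\kappa)>0$ such that, for all $N$ large enough in terms of $\kappa$, the partitions and shifts can be chosen with the following properties.*

*(a) For all $u$ and $a\ne a'$, the equality $\sigma_{e,a}(u)=\sigma_{e,a'}(u)$ holds for at most $|E|/\kappa$ elements $e$.*

*(b) There is a linear functional $L$ on the real functions on $\{\pm1\}^m$ with $L(1)=1$, with $|L(\chi_I)|\le1$ for all $I$, and with*

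$$\big(L(\chi_{I\triangle J})\big)_{|I|,|J|\le\delta m}\succeq0.$$

*Moreover, if $\psi:\mathbb F^\kappa\to\mathbb R$ satisfies $\psi(\sigma,\dots,\sigma)=\psi_0$ for all $\sigma\in\mathbb F$, then $L(\psi(\sigma_{e,1},\dots,\sigma_{e,\kappa}))=\psi_0$ for every $e$.*

*Proof.* **Partitions.** Put $\delta_0=1/(27\kappa^5Q^2)$. We require that

$$\text{for any }s\text{ blocks, }1\le s\le\delta_0N,\text{ fewer than }2s\text{ elements lie in two or more of them.}\tag{5}$$

Choose the partitions independently and uniformly, with numbered blocks. A violation of (5) is witnessed by $s$ blocks, $2s$ elements, and two classes for each element. Within one class, $j$ given elements all lie in the chosen blocks with probability at most $(s/N)^j$. The probability of a violation of size $s$ is therefore at most

$$\binom{\kappa N}{s}\binom{QN}{2s}\kappa^{4s}\Big(\frac sN\Big)^{4s}\le\Big(\frac{27\kappa^5Q^2s}{4N}\Big)^s\le4^{-s}.$$

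These probabilities sum to less than one, so we can fix partitions satisfying (5).

**Shifts.** Choose the shifts independently and uniformly. For fixed labels of two classes, agreements occur independently over $e$, each with probability $1/Q$. There are $Q^{8\kappa N}$ choices of these labels. Hence (a) fails with probability at most

$$\kappa^2\,Q^{8\kappa N}\,2^{QN}\,Q^{-QN/\kappa}\le\kappa^22^{-QN}<1,$$

where we used $8\kappa\le Q/(2\kappa)$ and $Q^{1/(2\kappa)}=4$. Fix shifts satisfying (a).

**The functional.** Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. For $\varphi\in\mathbb F^{E\times[\kappa]}$ define

$$\omega_\varphi(u)=(-1)^{\operatorname{Tr}\sum_{e,a}\varphi_{e,a}\sigma_{e,a}(u)}.$$

The exponent is affine in the bits encoding the labels, so $\omega_\varphi=\pm\chi_{I(\varphi)}$ for some set $I(\varphi)$. Also, $\omega_{\varphi+\varphi'}=\omega_\varphi\omega_{\varphi'}$. Let $|\varphi|$ be the number of distinct blocks $v(e,a)$ with $\varphi_{e,a}\ne0$, and call $\varphi$ *balanced* if $\sum_a\varphi_{e,a}=0$ for every $e$. We claim that

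$$\varphi\text{ balanced and }|\varphi|\le\delta_0N\quad\Longrightarrow\quad|\varphi|\le2|I(\varphi)|.\tag{6}$$

Indeed, an element with a nonzero entry has at least two nonzero entries. By (5), $\varphi$ then has at most $2\kappa|\varphi|$ nonzero entries. Hence at least half of its blocks carry between $1$ and $4\kappa$ of them. For such a block $v$, the polynomial $P_v$ can take arbitrary values at the corresponding points, so $\omega_\varphi$ depends on $P_v$. Thus $I(\varphi)$ meets $I_v$, which proves (6).

Let $d=\lfloor\delta_0N/8\rfloor$ and $\delta=\delta_0/(16\kappa b)$. For large $N$ we have $d\ge\max\{\delta m,\kappa b\}$. Call $\varphi$ *short* if it is balanced, $|\varphi|\le4d$ and $|I(\varphi)|\le2d$. For short $\varphi$ and $\varphi'$, applying (6) to $\varphi+\varphi'$ gives two facts:

1. if $I(\varphi)=I(\varphi')$, then $\varphi=\varphi'$;
2. if $|I(\varphi)\triangle I(\varphi')|\le2d$, then $\varphi+\varphi'$ is short.

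By the first fact, we may define $L(\omega_\varphi)=1$ for every short $\varphi$, and $L(\chi_I)=0$ for all sets $I$ not of the form $I(\varphi)$ with $\varphi$ short. Then $L(1)=1$ and $|L(\chi_I)|\le1$.

On sets of size at most $d$, write $I\sim J$ if $L(\chi_{I\triangle J})\ne0$. By the second fact this is an equivalence relation, and $L(\chi_{I\triangle J})=L(\chi_{I\triangle I_0})L(\chi_{J\triangle I_0})$ whenever $I\sim I_0\sim J$. The matrix in (b) is thus block diagonal, with positive semidefinite blocks of rank one.

Finally, expand $\psi(\sigma_{e,1},\dots,\sigma_{e,\kappa})$ in the functions $\omega_\varphi$ with $\varphi$ supported on $\{e\}\times[\kappa]$. For such a $\varphi$, let $\varphi^\circ$ have entry $\sum_a\varphi_{e,a}$ at $(e,1)$ and zeros elsewhere. All these functions depend on at most $\kappa b\le d$ signs, and $\varphi+\varphi^\circ$ is short. By the second fact, if one of $L(\omega_\varphi)$ and $L(\omega_{\varphi^\circ})$ is nonzero, the other has the same value. Hence they are always equal, and

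$$L(\psi(\sigma_{e,1},\dots,\sigma_{e,\kappa}))=L(\psi(\sigma_{e,1},\dots,\sigma_{e,1}))=\psi_0.\qquad\square$$

### 4.2 The Underlying Problem

Set $\theta=2^{-6/\delta}$ and $K=\lceil\theta^{-4}\rceil$; both depend on $\kappa$ only. As in [15], each sign is replaced by $K$ copies. A *table* $w\in\{\pm1\}^{m\times K}$ and a *pointer* $\pi\in[K]^m$ determine the vector $w_\pi=(w_{i,\pi_i})_{i\in[m]}$. We use the same notation for restrictions to subsets of $[m]$. Let $W_v=\{\pm1\}^{I_v\times[K]}$ be the set of tables of block $v$, and let $I_e=\bigcup_aI_{v(e,a)}$.

Let $t\in\{0,\dots,p\}$. A *pattern* is a map $g$ from $\mathbb F$ to the $t$-subsets of $[p]$. Let $G$ be a nonempty multiset of patterns. Both $t$ and $G$ are chosen below.

The problem has $p$ *modes*. Mode $j$ belongs to the class $a(j)\in[\kappa]$ congruent to $j$ modulo $\kappa$. Letting many modes share a class is what keeps the label system independent of $p$.

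A solution selects one mode, and one table for each block of the class of that mode. There is a variable $x_{e,\eta,g}$ for every $e\in E$, $\eta\in[K]^{I_e}$ and $g\in G$, counted with multiplicity. All variables are binary, and the constraints are

$$\sum_{j=1}^py_j=1,\tag{7a}$$

$$\sum_{w\in W_v}y_{j,v,w}=y_j\qquad\forall j\in[p],\ v\text{ of class }a(j),\tag{7b}$$

$$x_{e,\eta,g}=\sum_{j=1}^p\ \sum_{\substack{w\in W_{v(e,a(j))}\\ j\in g(\sigma_{e,a(j)}(w_\eta))}}y_{j,v(e,a(j)),w}\qquad\forall e,\eta,g.\tag{7c}$$

The objective is $\min\sum_jy_j$. Every feasible solution is optimal, so the cost bound is redundant for all $\alpha\ge0$.

The relaxation is ideal. Given a fractional point, draw mode $j$ with probability $y_j$, and then draw the table of each block with probabilities $y_{j,v,w}/y_j$. The mean of this random solution is the given point. Any linear objective can be optimized by substituting (7c), choosing the best table in each block, and comparing the modes.

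Each pointer $\pi$ defines the core set

$$S_\pi=\{(e,\pi|_{I_e},g):e\in E,\ g\in G\}.$$

These sets are distinct, and each has $|E||G|$ elements. We write $U=f(t)|E||G|$.

To keep $G$ small we use the theorem of Batson, Spielman and Srivastava [2] in the following form. If $\Sigma$ is the average of finitely many matrices $\nu_g\nu_g^{\top}$ with $\nu_g\in\mathbb R^{D}$, and $\kappa\ge2$ is an integer, then there are weights $\lambda_g\ge0$, at most $\kappa^2D$ of them nonzero, such that

$$(1-1/\kappa)^2\,\Sigma\preceq\sum_g\lambda_g\nu_g\nu_g^{\top}\preceq(1+1/\kappa)^2\,\Sigma.\tag{8}$$

**Proposition 4.2.** *Let $t=\lfloor p/2\rfloor$. There is a choice of $G$ with $|G|\le2\kappa^3pQ$ such that, for every $\pi$,*

$$z^F_{LP}(S_\pi)=U\qquad\text{and}\qquad z^D(S_\pi)\le\Big(1-\frac{1-10/\kappa}{p}\Big)U.$$

*Proof.* For each pattern $g$, let $\nu_g\in\mathbb R^{[p]\times\mathbb F}$ have entry $1/2$ at $(j,\sigma)$ if $j\in g(\sigma)$, and $-1/2$ otherwise. Apply (8) to the set of all patterns. All $\nu_g$ have the same norm, so taking traces gives $\sum_g\lambda_g\le(1+1/\kappa)^2$.

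Put $\Lambda=\kappa^3pQ$, and let $G$ contain $\lceil\Lambda\lambda_g\rceil$ copies of $g$. Then $|G|\le\Lambda\big((1+1/\kappa)^2+1/\kappa\big)\le2\Lambda$, and

$$\frac1{|G|}\sum_{g\in G}\nu_g\nu_g^{\top}\succeq\frac{(1-1/\kappa)^2}{(1+1/\kappa)^2+1/\kappa}\,\Sigma\succeq\Big(1-\frac5\kappa\Big)\Sigma.\tag{9}$$

**The frequency bound.** Draw the mode and the tables uniformly. Each symbol is then uniform, and each set $g(\sigma)$ has $t$ elements, so every $x$ variable has mean $t/p$. Since $f(t)$ is the maximum of $\hat f$, (4) gives $z^F_{LP}(S_\pi)=U$.

**The integer optimum.** Fix $p$ solutions of (7). Reading its tables through $\pi$, each solution assigns a symbol to every element of $E$.

Fix $e$, and let $\mu_{j\sigma}$ count the solutions with mode $j$ and symbol $\sigma$ at $e$. Let $C_e$ count the ordered pairs of solutions whose modes lie in different classes and whose symbols at $e$ coincide. By Proposition 4.1(a), the average of $C_e$ over $e$ is at most $p(p-1)/\kappa$.

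The frequency of the core variable $(e,\pi|_{I_e},g)$ is

$$s_g=\sum_{\sigma}\sum_{j\in g(\sigma)}\mu_{j\sigma}=\frac p2+\mu^{\top}\nu_g.$$

Suppose first that $g$ is uniform among all patterns, so that the sets $g(\sigma)$ are independent uniform $t$-subsets. The indicator of $j\in g(\sigma)$ has variance $f(t)/p^2$. Two distinct indicators with the same $\sigma$ have covariance $-f(t)/(p^2(p-1))$. Hence $s_g$ has mean $t$ and variance

$$V_e=\frac{f(t)}{p^2(p-1)}\Big[p\sum_{j,\sigma}\mu_{j\sigma}^2-\sum_\sigma\Big(\sum_j\mu_{j\sigma}\Big)^2\Big].$$

Each class contains at most $\lceil p/\kappa\rceil$ modes. The Cauchy–Schwarz inequality within each class gives

$$\sum_\sigma\Big(\sum_j\mu_{j\sigma}\Big)^2\le\lceil p/\kappa\rceil\sum_{j,\sigma}\mu_{j\sigma}^2+C_e.$$

We have $\sum\mu_{j\sigma}^2\ge p$ by integrality, and $p-\lceil p/\kappa\rceil\ge(1-1/\kappa)(p-1)$. So the bracket in $V_e$ is at least $(1-1/\kappa)p(p-1)-C_e$. It follows that the average of $V_e$ over $e$ is at least $(1-2/\kappa)f(t)/p$.

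Now $f(s_g)=p^2/4-(\mu^{\top}\nu_g)^2$ and $\mu^{\top}\Sigma\mu=(p/2-t)^2+V_e$. By (9), the average contribution of a core variable is at most

$$\frac{p^2}4-\Big(1-\frac5\kappa\Big)\Big[\Big(\frac p2-t\Big)^2+\Big(1-\frac2\kappa\Big)\frac{f(t)}p\Big]\le f(t)+\frac5{4\kappa}-\Big(1-\frac7\kappa\Big)\frac{f(t)}p.$$

Since $f(t)/p\ge1/2$, this is at most $f(t)-(1-10/\kappa)f(t)/p$. □

### 4.3 From Low Degree to Arbitrary Formulations

The next proposition combines the factorization theorem for semidefinite lifts [10] with a rescaling in the spirit of [4]. It uses only that $f\ge0$.

**Proposition 4.3.** *Let $R$ have size $r$, and let $\tau\ge0$. There are positive semidefinite matrices $A(\xi)$, one for each pool, and $B(S)$, one for each core set with $z^R(S)\le\tau$, such that*

$$\tau-D_S(\xi)=\operatorname{tr}(A(\xi)B(S)),\qquad\|A(\xi)\|\le r+1,\qquad\|B(S)\|\le\tau.$$

*Proof.* Restrict $\mathcal L$ to the matrices whose range lies in the range of the average of the $Z_\xi$. This keeps every $Z_\xi$ and does not increase any bound. After reducing the order of the matrices, we may assume that this average is positive definite.

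Strong semidefinite duality, with dual attainment, now applies. For each $S$ with $z^R(S)\le\tau$, it gives $Y_S\succeq0$ and $\lambda_S\ge0$ such that $\tau-\ell_S(Z)=\operatorname{tr}(ZY_S)+\lambda_S$ on $\mathcal L$. Take $A(\xi)=Z_\xi\oplus1$ and $B(S)=Y_S\oplus\lambda_S$.

Let $\bar A\succ0$ maximize the determinant over the convex hull of the $A(\xi)$. Replace $A(\xi)$ by $\bar A^{-1/2}A(\xi)\bar A^{-1/2}$ and $B(S)$ by $\bar A^{1/2}B(S)\bar A^{1/2}$. The traces of the products are unchanged, and the maximizer becomes the identity.

The derivative of the determinant from the identity towards $A(\xi)$ is nonpositive, so $\operatorname{tr}A(\xi)\le r+1$. Moreover, $\operatorname{tr}B(S)$ is a convex combination of the numbers $\tau-D_S(\xi)\le\tau$. The Frobenius norm of a positive semidefinite matrix is at most its trace, which completes the proof. □

In the following statement, $w$ and $\pi$ are uniformly distributed.

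**Proposition 4.4.** *Let $A$ map $\{\pm1\}^{m\times K}$ to positive semidefinite matrices of a common order. For each pointer $\pi$ there is a positive semidefinite block matrix $\Gamma^\pi=(\Gamma^\pi_{IJ})_{I,J\subseteq[m]}$ such that*

$$\mathbb E[A(w)\mid w_\pi=u]=\sum_{I,J}\theta^{|I|+|J|}\chi_{I\triangle J}(u)\,\Gamma^\pi_{IJ}\qquad\forall u\in\{\pm1\}^m,$$

*and $\mathbb E_\pi\|\Gamma^\pi\|^2\le2^m\,\mathbb E_w\|A(w)\|^2$.*

*Proof.* Let first $m=1$. Put $A_0=\mathbb E A(w)$ and $A_\pi=\mathbb E[w_\pi A(w)]$ for $\pi\in[K]$. The conditional expectation equals $A_0+uA_\pi\succeq0$. Write its positive semidefinite square root as $Y+uZ$ for $u=\pm1$. Then

$$Y^2+Z^2=A_0,\qquad YZ+ZY=A_\pi,\qquad Y\succeq\pm Z.$$

In an orthonormal eigenbasis of $Z$ we have $Y_{ii}\ge|Z_{ii}|$ and $(A_\pi)_{ii}=2Y_{ii}Z_{ii}$. Hence $\|Z^2\|\le\|A_\pi\|$.

Let $C=[\,Y\ \ Z/\theta\,]$ and $\Gamma^\pi=C^{\top}C$. The required identity holds, since its right-hand side is $(Y+uZ)^2$. Furthermore,

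$$\|\Gamma^\pi\|=\|CC^{\top}\|=\|A_0+(\theta^{-2}-1)Z^2\|\le\|A_0\|+\theta^{-2}\|A_\pi\|.$$

Using $K\ge\theta^{-4}$ and Bessel's inequality for the orthonormal functions $1,w_1,\dots,w_K$, we obtain

$$\mathbb E_\pi\|\Gamma^\pi\|^2\le2\|A_0\|^2+2\sum_{\pi=1}^K\|A_\pi\|^2\le2\,\mathbb E\|A(w)\|^2.$$

For $m>1$, fix the last row $w_m$ and apply the induction hypothesis to the other rows. This gives matrices $\Gamma^{\pi'}(w_m)\succeq0$ for $\pi'\in[K]^{m-1}$. For each fixed $\pi'$, apply the case $m=1$ to the map $w_m\mapsto\Gamma^{\pi'}(w_m)$. The two identities compose by linearity, and the two norm factors multiply. □

**Proposition 4.5.** *Consider problem (7) with any $t$ and $G$. Let $f$ in (1) be any nonnegative function with $f(t)>0$. Every formulation $R$ of size $r\le2^m$ satisfies $z^R(S_\pi)>(1-2^{-m})U$ for all but a fraction at most $2^{-m}$ of the pointers.*

*Proof.* For a table $w$, let $\xi(w)$ be the pool whose $j$-th solution uses mode $j$ and the restrictions of $w$ to the blocks of class $a(j)$. By (7c), $D_{S_\pi}(\xi(w))=h(w_\pi)$, where

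$$h(u)=\sum_{e\in E}\sum_{g\in G}f\big(|\{j:j\in g(\sigma_{e,a(j)}(u))\}|\big).$$

Each term is a function of the $\kappa$ symbols at $e$, and it equals $f(t)$ when they coincide. Proposition 4.1(b) gives $L(h)=U$.

Apply Proposition 4.3 with $\tau=(1-2^{-m})U$, and then Proposition 4.4 to $w\mapsto A(\xi(w))$. By Markov's inequality, all but a fraction at most $2^{-m}$ of the pointers satisfy $\|\Gamma^\pi\|\le2^m(r+1)$.

Suppose that such a pointer has $z^R(S_\pi)\le\tau$. Put $M_{IJ}=\operatorname{tr}(\Gamma^\pi_{IJ}B(S_\pi))$. The matrix $M$ is positive semidefinite, because $\sum_{I,J}a_Ia_J\Gamma^\pi_{IJ}\succeq0$ for all real numbers $a_I$. It has $4^m$ entries, so

$$\sum_{I,J}|M_{IJ}|\le2^m\|M\|\le2^m\|\Gamma^\pi\|\,\|B(S_\pi)\|\le4^m(r+1)U\le2^{3m+1}U.$$

Averaging the factorization over the tables with $w_\pi=u$ yields

$$\tau-h(u)=\sum_{I,J}\theta^{|I|+|J|}M_{IJ}\,\chi_{I\triangle J}(u).$$

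Apply $L$ to both sides. The terms with $|I|,|J|\le\delta m$ sum to the inner product of two positive semidefinite matrices, which is nonnegative. Every other term has $\theta^{|I|+|J|}\le\theta^{\delta m}=2^{-6m}$ and $|L(\chi_{I\triangle J})|\le1$. Therefore

$$-2^{-m}U=\tau-L(h)\ge-2^{1-3m}U,$$

which is false for $m\ge1$. □

### 4.4 Proof of Theorem 1.1(ii)

Take $\kappa=\lceil20/\varepsilon\rceil$, and choose $t$ and $G$ as in Proposition 4.2. Problem (7) has $QNK^{\kappa b}|G|$ variables $x$ and $p+pN2^{bK}$ variables $y$. Thus its total number of variables and constraints is at most $CpN$, where $C$ depends only on $\varepsilon$.

Given $n$, set $N=\lfloor n/(Cp)\rfloor$, and add variables fixed to zero until there are exactly $n$ variables $x$. The relaxation remains ideal. The family of core sets is $\{S_\pi:\pi\in[K]^m\}$.

The hypothesis $n\ge(p\log_2p)/\gamma$ implies $n/p\ge1/\gamma$ and $p\le2^{\gamma n/p}$. Choose $\gamma\le1/(4C)$ small enough in terms of $\varepsilon$. Then $N$ is large enough for Proposition 4.1, we have $N\ge4/\varepsilon$ and $m\ge n/(2Cp)$, and

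$$U\le np^2\le\frac np\,2^{3\gamma n/p}\le2^{n/(4Cp)}\le2^{m/2}.$$

Since $\gamma n/p\le m/2$, Proposition 4.5 applies to every formulation of size at most $2^{\gamma n/p}$. For all but a fraction at most $2^{-\gamma n/p}$ of the pointers, it gives

$$z^R(S_\pi)\ge U-2^{-m/2}\ge z^F_{LP}(S_\pi)-2^{-\gamma n/p}.$$

This is the first inequality in (3). Next, $U\ge pN/2$ implies $\varepsilon U/(2p)\ge1$. Proposition 4.2 then gives, for the same pointers,

$$z^D(S_\pi)\le\Big(1-\frac{1-\varepsilon}p\Big)U-\frac{\varepsilon U}{2p}\le\Big(1-\frac{1-\varepsilon}p\Big)(U-1)\le\Big(1-\frac{1-\varepsilon}p\Big)z^R(S_\pi).$$

Finally, $z^D(S_\pi)>0$ by part (i). □

## 5 Application to Other Diversity Measures

The frequency-based model is also valid for other functions $f$. Let $f:\{0,\dots,p\}\to\mathbb R_{\ge0}$ be concave and not identically zero, and define $D_S$, $z^D$, $z^F_{LP}$ and formulations using this $f$. Put

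$$F(a)=\mathbb E\,f(\mathrm{Bin}(p,a)),\qquad\rho=\min\Big\{\frac{F(t/p)}{f(t)}:f(t)>0\Big\}.$$

The Hamming measure has $\rho=1-1/p$. The number of core variables used by at least one solution corresponds to $f(t)=\min\{t,1\}$, and has $\rho=1-(1-1/p)^p$.

**Proposition 5.1.** *Fix $p\ge2$, $f$ as above, and $\varepsilon>0$. If $\mathcal P$ is ideal, then $z^D\ge\rho\,z^F_{LP}$. Conversely, there is $\gamma>0$ such that, for all large $n$, some underlying problem with an ideal relaxation of size $O(n)$ has the following property: every formulation $R$ of size at most $2^{\gamma n}$ has a core set $S$ with $0<z^D(S)\le(\rho+\varepsilon)z^R(S)$.*

*Proof.* The second derivative of $F$ is $p(p-1)$ times an average of second differences of $f$, so $F$ is concave. Since $F(t/p)\ge\rho f(t)$ for every integer $t\in\{0,\dots,p\}$, we get $F(a)\ge\rho\hat f(pa)$ on $[0,1]$. Independent sampling, as in Proposition 3.2, proves the first claim.

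For the converse, use (7) with a value $t$ attaining $\rho$, with $\kappa\ge\max\{p,10\}$, and with $G$ the set of all patterns. Different modes now lie in different classes. Fix $p$ solutions and a pointer. By Proposition 4.1(a), outside a fraction at most $p^2/\kappa$ of the elements $e$, solutions with the same symbol have the same mode.

At such an element, group the solutions by symbol, and let the group sizes be $\mu_1,\mu_2,\dots$. For uniform $g$, the frequency is distributed as $\sum_l\mu_lX_l$, with independent Bernoulli variables $X_l$ of mean $t/p$. To generate this sum, draw an independent Bernoulli variable for each of the $p$ solutions, and let $X_l$ be the variable of a uniformly random member of group $l$. Given the $p$ variables, the conditional mean of $\sum_l\mu_lX_l$ is their sum. Jensen's inequality for $\hat f$ thus gives

$$\mathbb E f\Big(\sum_l\mu_lX_l\Big)\le F(t/p)=\rho f(t).$$

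Consequently,

$$z^D(S_\pi)\le\Big(\rho+\frac{p^2\max f}{\kappa f(t)}\Big)U\le\Big(\rho+\frac\varepsilon2\Big)U$$

for a large enough constant $\kappa$. The problem has size $O(N)$, and we pad it as in Section 4.4, so that $m=\Theta(n)$. Proposition 4.5 provides a pointer with $z^R(S_\pi)>(1-2^{-m})U$, which gives the upper bound for large $n$. Positivity follows from the first claim, because $\rho>0$ and the uniform random solution shows $z^F_{LP}(S_\pi)\ge U$. □

## 6 Conclusions and Future Work

Given an ideal description of the near-optimal solutions, the pairwise formulation has worst-case gap $2$ and the frequency-based formulation has worst-case gap $p/(p-1)$. For fixed $p$, guaranteeing any smaller constant requires size $2^{\Omega(n)}$ from every linear or semidefinite formulation whose constraints are independent of the core set. This includes formulations obtained by adding valid inequalities or by applying lift-and-project hierarchies.

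The lower bound is a worst-case statement, so particular underlying problems may admit much better models. We do not know whether the exponent $n/p$ is optimal when $p$ grows with $n$. It also remains to determine what small formulations can achieve when the underlying formulation is integral but the cost bound makes $\mathcal P$ non-ideal, as can happen for the assignment problem with $\alpha>0$.

## References

[1] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[3] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *Proceedings of SODA*, 2012.

[4] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

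[5] A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. arXiv:1511.07077, 2015.

[6] F. Engelhardt and C. Büsing. Diversity of solutions in mathematical optimisation. arXiv:2612.05578, 2026.

[7] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] W. Gálvez, M. Goswami, A. Merino, G. Park, M.-T. Tsai, and V. Verdugo. A framework for the design of efficient diversification algorithms for packing and covering problems. arXiv:2501.12261.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

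[12] T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, S. Kumabe, K. Kurita, and Y. Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940, extended version.

[13] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[14] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[16] E. Malaguti, M. Monaci, and P. Paronuzzi. Computing diverse solutions to optimization problems. Preprint.

[17] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

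[18] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.
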